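\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathbb{D}(#1\,\|\,#2)}
\numberwithin{equation}{section}

\title[Exact robust steering over nonlinear ensembles]{Exact Robust Steering of Distributions over Nonlinear Ensembles: A Dimension Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one control law can give a prescribed final distribution to every member of an ensemble, rather than to its average. The members are fully actuated diffusions $dX=(b(CX)+u)dt+\sqrt\epsilon\,dW$, where $\epsilon>0$ and $C\neq0$ are known and $b$ is an arbitrary unknown locally bounded function. The control is a randomized causal state feedback with almost surely finite energy. We prove that such a law exists if and only if $C$ has rank one and the target has a density. In rank one and for bounded $b$, the expected energy is within a constant factor of that of the Brownian Schr\"odinger bridge, up to an additive term of order $\epsilon+t_f\|b\|_\infty^2$ on the horizon $[0,t_f]$. In higher rank, every law misses the target for almost every member of an explicit four-parameter analytic ensemble. A total variation error $\eta$, uniformly over a ball of bounded drifts, then costs energy at least of order $\log\log(1/\eta)$ in rank two and $\log(1/\eta)$ in rank three or more. The last order is attained for regular marginals. The dichotomy extends to averaged linear systems with an invertible mean input matrix and an unknown coupling through the average.
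\end{abstract}

\section{Introduction}

The subject of this paper is the problem of prescribing the two end-point laws of a diffusion whose drift is not known. In Schr\"odinger's problem~\cite{Sch}, Brownian particles in $\R^d$ with intensity $\epsilon>0$ start with law $\mu_0$ and are found with law $\mu_f$ at time $t_f$. One looks for the most likely evolution in between. Let $\QQ_{0,f}(dx_0,dx_f)=\mu_0(dx_0)\,\mathcal N(x_0,\epsilon t_fI)(dx_f)$. The answer is determined by
\begin{equation}\label{eq:static}
\mathsf S:=\inf_{\pi\in\Pi(\mu_0,\mu_f)}\KL{\pi}{\QQ_{0,f}},
\end{equation}
where $\Pi(\mu_0,\mu_f)$ is the set of couplings and $\mathbb D$ is relative entropy. The number $\epsilon\mathsf S$ is the least expected energy of a control that carries $\mu_0$ to $\mu_f$; see \cite{Fol,DP,Leo}, and \cite{CGP} for linear dynamics. The optimal control is computed from the model, and it generally misses the target when the model is wrong.

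Adu and Chen~\cite{AC} sought bridges that are robust to parameter perturbations. For the ensemble
\begin{equation}\label{eq:AC}
dX(t,\theta)=\big(A(\theta)X(t,\theta)+B(\theta)u(t)\big)dt+\sqrt\epsilon\,B(\theta)dW(t),\qquad\theta\in[0,1],
\end{equation}
they designed a parameter-independent feedforward control that steers the average $\int_0^1X(t_f,\theta)d\theta$ to $\mu_f$. They left nonlinear and data-driven versions open. When the parameter is simply unknown, however, one operates a single member, and a constraint on the average says little about it. This raises two questions:
\begin{enumerate}
\item Can one control law give \emph{every} member exactly the final law $\mu_f$?
\item If it cannot, how much energy does a given accuracy cost?
\end{enumerate}

We study these questions for an ensemble indexed by the drift itself:
\begin{equation}\label{eq:sys}
dX(t)=\big(b(CX(t))+u(t)\big)dt+\sqrt\epsilon\,dW(t),\qquad X(0)\sim\mu_0 .
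\end{equation}
Here $C$ is a known matrix of rank $r\ge1$, and $b$ is an unknown, locally bounded, Borel function with values in $\R^d$. The choice $C=I$ gives all locally bounded time-invariant drifts. After an orthogonal change of coordinates, the drifts in~\eqref{eq:sys} form the class $\mathcal B_r$ of locally bounded Borel maps $\R^d\to\R^d$ that depend only on $x^1,\dots,x^r$. We denote them by $b$ as well.

The controller sees the state but not the noise. A \emph{control law} is a progressively measurable function of the path of $X$ and of a random seed, which is independent of $X(0)$ and $W$. It is \emph{admissible} for $b$ if \eqref{eq:sys} has a weak solution with $\int_0^{t_f}|u|^2dt<\infty$ almost surely. We write $\PP_b$ for the law of the seed and the path, and $J_b(u)=\E_b\int_0^{t_f}\frac12|u|^2dt$ for the expected energy. The problem is
\begin{equation}\label{eq:P1}
{\bf Problem~1:}\qquad\text{find one admissible law with } X(t_f)\sim\mu_f\text{ under }\PP_b\text{ for all }b\in\mathcal B_r .
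\end{equation}

Two obvious strategies fail. Pinning the state to a sample of $\mu_f$ has infinite energy. Identifying $b$ exactly is impossible, because the laws $\PP_b$ for bounded $b$ are mutually equivalent. Nevertheless, \emph{we show that Problem~1 has a solution if and only if $r=1$ and $\mu_f$ has a density.}

In rank one, the law needs no bound on $b$ and no smoothness. For bounded $b$ it achieves $J_b(u)\le c_d(\epsilon+\epsilon\mathsf S+t_f\|b\|_\infty^2)$. For $r\ge2$, exactness already fails on every open set of parameters of a saturating trap with uncertain strength, range and centre. We also bound the cost of approximate steering from below. For $r\ge3$ and regular marginals, this bound shows that high-gain pinning is optimal up to a constant factor.

The closest earlier works prove different kinds of statements. Averaged control~\cite{Zua,AC,AC2} constrains the mean over the parameter. Knaup and Tsiotras~\cite{KT1,KT2} steer the first two moments of discrete-time linear systems with random parameters, the moments being taken over the parameter as well. Data-driven density steering~\cite{PT} gives high-probability guarantees for linear systems. The distributionally robust bridge of~\cite{Sul} penalizes the terminal mismatch under an uncertain initial law, and agnostic control~\cite{Gur} studies regret without a terminal constraint. We know of no earlier result, positive or negative, on exact steering for a nonparametric class of drifts.

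Our construction uses several known ideas. Indexing the noise by position and local time is due to A\"id\'ekon, Hu and Shi~\cite{AHS}. Obtaining Gaussian errors by sampling up to a fixed amount of information comes from sequential estimation~\cite{LS}. Local-time drifts and their Ray--Knight theorem are due to Norris, Rogers and Williams~\cite{NRW}; see also~\cite{RS}. Our regeneration step is in the spirit of splitting~\cite{Num} and of exact mixing for unknown chains~\cite{LW}, and our last feedback is a barrier as in funnel control~\cite{IRS}. The negative results are relatives of the nonexistence theorems for unbiased estimators~\cite{LB}. The main new ingredients are Theorem~\ref{thm:forget}, the replay of recorded local time in Section~\ref{sec:one}, and the inequality~\eqref{eq:key}.

The paper is organized as follows. Section~\ref{sec:cond} shows that conditioning a Brownian motion is a robust operation. Section~\ref{sec:forget} shows that a scalar diffusion with unknown drift can be made to forget its initial state exactly. Section~\ref{sec:one} solves Problem~1 in rank one, and Section~\ref{sec:general} treats higher rank. Section~\ref{sec:ex} returns to averaged systems and gives examples. Section~\ref{sec:concl} lists what remains open.

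\section{Robust Conditioning of a Single Diffusion}\label{sec:cond}

Replacing $X(t)$ by $X(\kappa t)/\sqrt{\epsilon\kappa}$ makes the noise intensity $1$ and the horizon $t_f/\kappa$. It divides the energy by $\epsilon$ and multiplies the drift by $\sqrt{\kappa/\epsilon}$. \emph{We therefore take $\epsilon=1$ in all proofs about \eqref{eq:sys}.} The letter $c$ denotes positive constants that depend only on $d$, unless stated otherwise.

Let $\QQ$ be the law of the seed and the path when $b=u=0$. We use the following forms of Girsanov's theorem \cite[Chapter~7]{LS}. If $u$ is admissible for $b$, then $\PP_b$ is unique, $\PP_b\ll\QQ$, and $\KL{\PP_b}{\QQ}=\frac12\E_b\int|b+u|^2dt$. If in addition $g$ is bounded, then $u$ is admissible for $b+g$ and
\begin{equation}\label{eq:girs}
\frac{d\PP_{b+g}}{d\PP_b}=\exp\Big(\int g(X)\cdot dW-\frac12\int|g(X)|^2dt\Big).
\end{equation}
Local times and stochastic integrals defined up to $\QQ$-null sets may therefore be used in a control law. We also use the entropy inequality
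\begin{equation}\label{eq:DV}
\E_{\PP}F\le\KL{\PP}{\PP'}+\log\E_{\PP'}e^F .
\end{equation}
Finally, let $\xi$ be a continuous scalar semimartingale with $d\langle\xi\rangle=dt$ and local time $L_t^z$. The occupation formula \cite[Chapter~VI]{RY} gives
\begin{equation}\label{eq:occ}
\int_0^tg\big(\xi(s),L_s^{\xi(s)}\big)ds=\int_\R\int_0^{L_t^z}g(z,l)\,dl\,dz .
\end{equation}

\begin{proposition}\label{prop:cond}
Let $G$ be a set of paths on $[0,T]$ that has probability $p>0$ for Brownian motion started at $x$. There is a control law such that, for every bounded $b$, the solution started at $x$ satisfies
\[
\PP_b(G)=1\qquad\text{and}\qquad\E_b\int_0^T|u|^2dt\le4T\|b\|_\infty^2+4\log(1/p).
\]
\end{proposition}

\begin{proof}
Let $u$ be the F\"ollmer drift \cite{Fol} of Brownian motion conditioned on $G$, so that this conditioned law is $\PP_0$. Its density is $1/p$ on $G$. Hence $\int u\cdot dW+\frac12\int|u|^2dt=\log(1/p)$, $\PP_0$-almost surely, and
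\[
p^{1/2}\,\E_0\exp\Big(\frac18\int|u|^2dt\Big)=\E_0\exp\Big(-\frac12\int u\cdot dW-\frac18\int|u|^2dt\Big)\le1 .
\]
By \eqref{eq:girs}, $\PP_b(G)=1$ and $\KL{\PP_b}{\PP_0}\le T\|b\|_\infty^2/2$. Now apply \eqref{eq:DV} with $F=\frac18\int|u|^2dt$.
\end{proof}

We refer to this law as \emph{enforcing} $G$. The F\"ollmer drift is a ratio of martingale densities, so it can be chosen measurably in any parameters of $G$.

Brownian local time is continuous, and it is strictly positive in the interior of the range of the path. We can therefore fix absolute constants $\ell_*,p_*>0$ such that each of the following events has probability at least $p_*$ for a scalar Brownian motion started at $0$:
\begin{align}
&\max_{t\le1}|\xi(t)|<2,\qquad\min_{|z|\le1}L_1^z>\ell_*;\label{eq:ev1}\\
&\max_{t\le1/2}|\xi(t)|<\tfrac92,\qquad\min_{|z|\le4}L_{1/2}^z>\ell_*,\qquad|\xi(\tfrac12)|\le\tfrac1{16}.\label{eq:ev2}
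\end{align}

\section{Stochastic Bridges that Forget their Starting Point}\label{sec:forget}

Data collected along a trajectory are correlated with the state in which the experiment ends. For exact steering we must remove this correlation completely, in finite time and without knowing $b$. In this section the state $\xi$ is scalar and $b:\R\to\R$ is bounded. The tool is a control that acts at each level between the starting point and $0$ until a fixed amount of local time has been spent there.

\begin{theorem}\label{thm:forget}
Let $\delta,\ell,T>0$. For $|x|\le\delta$ put $k_x(z)=\one_{z>x}-\one_{z>0}$, and let $\PP^x$ be the law of the solution of
\begin{equation}\label{eq:cookie}
d\xi=\Big(b(\xi)+\ell^{-1}k_x(\xi)\,\one\{L_t^{\xi(t)}\le\ell\}\Big)dt+dW,\qquad\xi(0)=x .
\end{equation}
Let $G_t=\{\max_{s\le t}|\xi(s)|<2\delta,\ \min_{|z|\le\delta}L_t^z>\ell\}$. Then the measure $\PP^x(G_T,\ \xi(T)\in\cdot\,)$ does not depend on $x$.
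\end{theorem}

\begin{remark}
On $G_T$ the control in \eqref{eq:cookie} has integral $\int k_x\,dz=-x$, by \eqref{eq:occ}. The theorem says that this push is equivalent to having started at $0$, whatever the drift. A discrete analogue explains why. Insert one forced step towards $0$ in the stack of instructions at each site between $x$ and $0$. Once these steps have all been used, their position in the stacks no longer matters, as in the abelian property of~\cite{DF}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:forget}}
We use the Ray--Knight theorem of \cite{NRW}, in the form stated in \cite[Section~1]{RS}, up to translation and reflection. Let $\varphi$ be bounded and Borel, and suppose that the solution of $d\xi=\varphi(\xi,L_t^{\xi(t)})dt+dW$, $\xi(0)=x$, is recurrent. Put
\[
F(z,\lambda)=\int_0^\lambda\varphi(z,l)dl,\qquad\tau_v^y=\inf\{t:L_t^y>v\}\quad(y\in\R,\ v>0).
\]
Then the processes $\Lambda^\pm(s)=L_{\tau_v^y}^{y\pm s}$, $s\ge0$, start from $v$ and solve
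\begin{equation}\label{eq:RK}
\begin{aligned}
d\Lambda^+&=2\sqrt{\Lambda^+}\,dB^++2\big(\one_{y+s\le x}+F(y+s,\Lambda^+)\big)ds,\\
d\Lambda^-&=2\sqrt{\Lambda^-}\,dB^-+2\big(\one_{y-s>x}-F(y-s,\Lambda^-)\big)ds,
\end{aligned}
\end{equation}
where $B^+$ and $B^-$ are independent Brownian motions. The drifts are Lipschitz in $\Lambda^\pm$, so pathwise uniqueness holds by the Yamada--Watanabe theorem.

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
The event $G_T$ involves only paths in $(-2\delta,2\delta)$, so we may set $b=0$ outside this interval. The drift in \eqref{eq:cookie} then has compact support in space, and the solution is recurrent. Here
\[
F(z,\lambda)=b(z)\lambda+k_x(z)\min(\lambda/\ell,1).
\]
Outside the closed set $\mathcal C=\{(z,\lambda):|z|\le\delta,\ \lambda\le\ell\}$, this equals $b(z)\lambda+k_x(z)$. The two drifts in \eqref{eq:RK} are then
\[
2\big(\one_{z\le0}+b(z)\lambda\big)\qquad\text{and}\qquad2\big(\one_{z>0}-b(z)\lambda\big),
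\]
and neither depends on $x$. Drive the equations for two starting points by the same $B^\pm$. By pathwise uniqueness, the solutions agree until their graphs meet $\mathcal C$. Thus, for all $y$ and $v$, the law of the profile $L_{\tau_v^y}^{\cdot}$, restricted to profiles that exceed $\ell$ on $[-\delta,\delta]$, does not depend on $x$.

It remains to pass to a fixed time. Let $\chi_t$ be a bounded, nonnegative, continuous function of
\[
\Big(\xi(t),\ \max_{s\le t}|\xi(s)|,\ \min_{|z|\le\delta}L_t^z\Big)
\]
that vanishes outside $G_t$. For a Borel function $\kappa\ge0$, the occupation formula gives
\[
\int_0^\infty\kappa(t)\,\E^x\chi_t\,dt=\int_\R\int_0^\infty\E^x\big[\kappa(\tau_v^y)\chi_{\tau_v^y}\big]\,dv\,dy .
\]
At time $\tau_v^y$ the position is $y$, the elapsed time is the integral of the profile, and the range is the support of the profile. Hence the right side does not depend on $x$. Since $t\mapsto\E^x\chi_t$ is continuous, $\E^x\chi_T$ does not depend on $x$. Finally, for bounded continuous $\phi\ge0$, the variable $\phi(\xi(T))\one_{G_T}$ is an increasing limit of such $\chi_T$.
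\end{proof}

Repeating the experiment on shrinking scales removes the restriction to $G_T$.

\begin{proposition}\label{prop:forget}
There is a control law on $[0,1]$ for $d\xi=(b(\xi)+u)dt+dW$ with the following properties, for every $\beta$, every $b$ with $\|b\|_\infty\le\beta$, and every starting point $|x|\le1/4$. Almost surely $\max|\xi|<1$ and $|\xi(1)|\le1/2$. The law of $\xi(1)$ does not depend on $x$. Moreover $\E\int_0^1u^2dt\le c(1+\beta^2)$.
\end{proposition}

\begin{proof}
Let $\delta_n=2^{-n-1}$ for $n\ge1$. We run successive rounds of lengths $2\delta_n^2$, whose sum is $1/6$. Round $n$ starts with $|\xi|\le\delta_n$. It applies the control in \eqref{eq:cookie} with $\delta=\delta_n$, $\ell=\ell_*\delta_n$ and $T=\delta_n^2$, counting local time from the start of the round. The attempt is abandoned if $|\xi|$ reaches $2\delta_n$, and it succeeds if $G_T$ occurs.

After a failure, we use the rest of the round to enforce that $\xi$ stays in $(-3\delta_n,3\delta_n)$ and ends in $[-\delta_{n+1},\delta_{n+1}]$. After the first success, we use all the time up to $1$ to enforce that $\xi$ stays in $(-1,1)$ and ends in $[-\frac12,\frac12]$. By scaling, these events have Brownian probabilities bounded below by an absolute constant.

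By Theorem~\ref{thm:forget}, neither the success probability $p_n$ nor the law of the position at success depends on the state at the start of round $n$. Take that state to be $0$, so that the control vanishes. By \eqref{eq:ev1}, \eqref{eq:girs} and the Cauchy--Schwarz inequality,
\[
p_n\ge p_*^2e^{-\beta^2\delta_n^2}.
\]
The number of rounds is therefore finite, with mean at most $c+\log_2(1+\beta)$. Its joint law with the position at success does not depend on $x$. The subsequent motion depends only on this pair, so the law of $\xi(1)$ does not depend on $x$.

By \eqref{eq:occ}, each attempt uses energy $\int u^2dt\le1/\ell_*$. By Proposition~\ref{prop:cond}, each enforcing step costs at most $c$ plus $4\beta^2$ times its duration. Summing gives the bound.
\end{proof}

\section{The Rank-One Case}\label{sec:one}

We now solve Problem~1 for $r=1$, and we prescribe the joint law of the two end points. For $b\in\mathcal B_1$, let $\|b\|_{x_0,x_f}$ be the supremum of $|b(x)|$ over all $x$ with $x^1$ within distance $4\sqrt{\epsilon t_f}$ of the segment from $x_0^1$ to $x_f^1$.

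\begin{theorem}\label{thm:one}
Let $\pi\in\Pi(\mu_0,\mu_f)$ satisfy $\pi\ll\QQ_{0,f}$. There is a control law, admissible for every $b\in\mathcal B_1$, such that
\[
(X(0),X(t_f))\sim\pi\quad\text{under every }\PP_b .
\]
If $\KL{\pi}{\QQ_{0,f}}<\infty$, the law can be chosen so that, for every $b\in\mathcal B_1$,
\begin{equation}\label{eq:cost}
J_b(u)\le c_d\Big(\epsilon+\epsilon\,\KL{\pi}{\QQ_{0,f}}+t_f\int\|b\|_{x_0,x_f}^2\,d\pi\Big),
\end{equation}
where $c_d$ depends only on $d$.
\end{theorem}

\begin{remark}
If $\mu_f$ has a density, we may take $\pi=\mu_0\otimes\mu_f$. Any law with end-point distribution $\pi$ has $J_0(u)\ge\epsilon\KL{\pi}{\QQ_{0,f}}$. Hence Problem~1 has a solution with finite expected energy for every bounded $b\in\mathcal B_1$ exactly when $\mathsf S<\infty$. In rank one, ignorance of the drift does not reduce the set of reachable targets.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:one}}
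We take $\epsilon=1$ and $t_f=3$. We write $\xi=X^1$, and $b(\xi)$ for $b(X)$. The theorem reduces to the following statement about a target in the unit cube.

\begin{proposition}\label{prop:cube}
Let $x_0\in\R^d$, and let $\rho$ be a probability density on $[0,1)^d$ with $H=\int\rho\log\rho<\infty$. Let $\Sigma$ be the set of reals within distance $5$ of the segment from $x_0^1$ to $0$. There is a control law such that, for every $b\in\mathcal B_1$, the solution from $x_0$ keeps $\xi$ in $\Sigma$, ends with density $\rho$, and satisfies
\[
\E_b\int_0^3|u|^2dt\le c\,(1+|x_0|^2+\beta^2+H),\qquad\beta=\sup_\Sigma|b| .
\]
\end{proposition}

The idea is to record the drift, forget the experiment, and then replay the record as a sensor of the disturbance. The sensor has Gaussian noise of known variance, which tends to zero at the final time.

\begin{proof}
Our law will confine $\xi$ to $\Sigma$ for every bounded drift. We may therefore set $b=0$ outside $\Sigma$ and assume $\|b\|_\infty\le\beta$. Put $I=[-3,3]$ and $M=1+\beta^2+H$, and note that $H\ge0$.

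\medskip\noindent\emph{Step 1: recording, on $[0,1]$.}
We enforce the event
\[
\xi([0,1])\subset\Sigma,\qquad\min_{z\in I}L_1^z\ge\ell_*,\qquad|X(1)|\le\tfrac14 .
\]
Its Brownian probability is at least $e^{-c(1+|x_0|^2)}$. To see this, follow the segment from $x_0$ to $0$ within distance $1/8$ on $[0,\frac12]$, using the Cameron--Martin formula. Then apply \eqref{eq:ev2} to the increments of $\xi$ on $[\frac12,1]$, and require the other increments to end near $0$. By Proposition~\ref{prop:cond}, this step costs at most $c(1+|x_0|^2+\beta^2)$.

For $g\in\mathcal H:=L^2(I\times[0,\ell_*])$, extended by zero, the controller can compute
\[
\mathcal R(g)=\int_0^1g\big(\xi(t),L_t^{\xi(t)}\big)\,(dX-u\,dt)\in\R^d .
\]
Since $L_1\ge\ell_*$ on $I$, formula \eqref{eq:occ} gives
\begin{equation}\label{eq:record}
\mathcal R(g)=\iint g(z,l)\,b(z)\,dl\,dz+\mathcal W(g),\qquad\mathcal W(g)=\int_0^1g\big(\xi(t),L_t^{\xi(t)}\big)dW .
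\end{equation}
Each coordinate of the last integral has the deterministic total quadratic variation $\|g\|_{\mathcal H}^2$, and distinct coordinates are orthogonal. The exponential martingale then shows that, under $\PP_b$, the coordinates of $\mathcal W$ are independent Gaussian white noises on $I\times[0,\ell_*]$.

\medskip\noindent\emph{Step 2: forgetting, on $[1,2]$.}
Apply Proposition~\ref{prop:forget} to $\xi$ and leave the other coordinates uncontrolled. Then $|\xi(2)|\le\frac12$, and \emph{$\xi(2)$ is independent of $\mathcal W$}. This step costs at most $c(1+\beta^2)$.

The other coordinates are removed by an open-loop term. Let $\zeta=(0,X^2(2),\dots,X^d(2))$, so that $\E|\zeta|^2\le c(1+\beta^2)$. From now on $t\in[0,1]$ is the time elapsed since time $2$. Put $u(2+t)=v(t)-\zeta$ and $Z(t)=X(2+t)-(1-t)\zeta$. Writing $\xi=Z^1$, we have
\[
dZ=(b(\xi)+v)dt+dW,\qquad Z(0)=(\xi(0),0,\dots,0),\qquad Z(1)=X(3).
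\]

Let $\widetilde W$ be a $d$-dimensional Brownian motion contained in the seed and not used so far. Let $\widetilde\PP_b$ be the reference law that agrees with $\PP_b$ during Steps 1 and 2, and under which $Z$ continues as a Brownian motion. Under $\widetilde\PP_b$, the pair $(Z,\widetilde W)$ is independent of $\mathcal W$.

\medskip\noindent\emph{Step 3: replaying the record.}
For $n\ge0$ put
\[
t_n=1-2^{-n},\qquad I_n=[t_n,t_{n+1}),\qquad K_n=(n+1)^2,\qquad\ell_n=\frac{\ell_*}{2(n+1)^2},\qquad a_n=\sum_{j<n}\ell_j .
\]
Note that $a_n<\ell_*$. For $t\in I_n$, let $K(t)=K_n$, and let $\lambda_t^z$ be the local time of $\xi$ at $z$ during $[t_n,t]$. Define
\[
h(t)=\one\big\{\xi(t)\in I,\ K_n\lambda_t^{\xi(t)}\le\ell_n\big\}.
\]
Define a continuous $\mathcal H$-valued process by $g_0=0$ and
\[
g_t-g_{t_n}=K_n^{-1}\,\one\big\{(z,l):z\in I,\ 0<l-a_n\le\min(K_n\lambda_t^z,\ell_n)\big\},\qquad t\in I_n .
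\]
Thus each unit of time spent at a level uses $K_n$ fresh units of the record at that level. The switch $h$ turns off when the $n$th layer of the record is exhausted there. Increments of $g$ over disjoint time intervals have disjoint supports. By \eqref{eq:occ},
\[
\iint g_t\,b\,dl\,dz=\int_0^th\,b(\xi)\,ds,\qquad\|g_t-g_s\|_{\mathcal H}^2=\int_s^t\frac hK\,ds'.
\]

Fix an orthonormal basis $(f_j)$ of $\mathcal H$ and set $R(t)=\sum_j\langle g_t,f_j\rangle\mathcal R(f_j)$. This definition is causal and does not involve $b$. Under $\widetilde\PP_b$ the process $g$ is independent of $\mathcal W$, so the series converges almost surely for each $t$. By \eqref{eq:record},
\begin{equation}\label{eq:sensor}
R(t)=\int_0^th\,b(\xi)\,ds+N(t).
\end{equation}
Given $(Z,\widetilde W)$, the process $N$ is centred Gaussian, with independent increments and covariance $\int_0^th/K\,ds$ times the identity. We take the continuous version of $R$, which is determined by its values at rational times.

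It follows that $(Z,\widetilde W,N)$ has the same law as $(Z,\widetilde W,\int\sqrt{h/K}\,dW')$, where $W'$ is an independent Brownian motion. Let $(\mathcal G_t)$ be the filtration generated by $(Z,\widetilde W,N)$. In this filtration $Z$ and $\widetilde W$ are Brownian motions, $N$ is a continuous martingale, and the three are mutually orthogonal.

\medskip\noindent\emph{Step 4: the feedback.}
Put $\sigma^2(t)=1+1/K(t)\in[1,2]$ and $s(t)=\int_t^1\sigma^2$. Let $q_s$ be the heat kernel of Brownian motion killed on leaving $\mathcal O=(-2,2)^d$. Define
\[
\phi(t,y)=\int q_{s(t)}(y,y')\frac{\rho(y')}{q_{s(0)}(0,y')}\,dy',\qquad w(t,y)=\sigma^2(t)\nabla\log\phi(t,y).
\]
For a Brownian motion $\widehat W$, the equation
\begin{equation}\label{eq:doob}
dY=w(t,Y)dt+\sigma\,d\widehat W,\qquad Y(0)=0,
\end{equation}
has coefficients that are locally Lipschitz in $y$ on $[0,1)\times\mathcal O$. Its solution is a Doob transform of the killed motion. It stays in $\mathcal O$ on $[0,1]$, ends with density $\rho$, and satisfies
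\begin{equation}\label{eq:wcost}
\E\int_0^1|w|^2dt\le4\int\rho\log\frac{\rho}{q_{s(0)}(0,\cdot)}\le cM .
\end{equation}

For $e\in\R^d$ with $|e^1|<1$, let $U(e)=-\frac12\log(1-(e^1)^2)+\frac12\sum_{i\ge2}(e^i)^2$. Direct differentiation gives
\begin{equation}\label{eq:U}
0\le U\le\tfrac12|\nabla U|^2,\qquad\Delta U\le d+3|\nabla U|^2 .
\end{equation}
The controller runs an internal state $Y$, with $Y(0)=0$, and applies $v$ according to
\begin{equation}\label{eq:law}
\begin{aligned}
dY&=w(t,Y)dt+h\,(dZ-v\,dt)-dR+(1-h)\sigma\,d\widetilde W,\\
v&=w(t,Y)-7\Psi,\qquad\Psi=\frac{\nabla U(e)}{1-t},\qquad e=Z-Y .
\end{aligned}
\end{equation}
This equation has continuous additive forcing and a locally Lipschitz drift. It is solved path by path up to the limit of the $\mathcal G$-stopping times
\[
T_k=\inf\{t:U(e(t))\ge k\ \text{ or }\ \operatorname{dist}(Y(t),\partial\mathcal O)\le1/k\}\wedge(1-1/k),\qquad k\ge2 .
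\]
We set $v=0$ after this limit. Up to $T_k$, the control is bounded and $|\xi|<3$.

Let $\PP^k$ have density
\[
D_k=\exp\Big(\int_0^{T_k}(b+v)\cdot dZ-\frac12\int_0^{T_k}|b+v|^2dt\Big)
\]
with respect to $\widetilde\PP_b$. Girsanov's theorem in the full filtration shows that $\PP^k$ is the closed-loop law up to $T_k$. Since $v$ is $\mathcal G$-adapted, the theorem applies in $(\mathcal G_t)$ as well. Hence, under $\PP^k$, the processes $W=Z-Z(0)-\int_0^{\cdot\wedge T_k}(b+v)dt$, $\widetilde W$ and $N$ are orthogonal $\mathcal G$-martingales, with unchanged brackets.

Insert \eqref{eq:sensor} into \eqref{eq:law}. The unknown drift cancels from the first equation, and up to $T_k$ we obtain
\begin{align}
dY&=w\,dt+h\,dW-dN+(1-h)\sigma\,d\widetilde W,\label{eq:Y}\\
de&=(b-7\Psi)dt+(1-h)\,dW+dN-(1-h)\sigma\,d\widetilde W.\label{eq:e}
\end{align}
As $h\in\{0,1\}$, the martingale part of \eqref{eq:Y} has bracket rate
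\[
h+h/K+(1-h)\sigma^2=\sigma^2
\]
times the identity. By L\'evy's theorem, \emph{$Y$ solves \eqref{eq:doob} up to $T_k$, whatever $b$ is.} The martingale part of \eqref{eq:e} has bracket rate $\gamma=2(1-h)+1/K\le3$ times the identity.

\medskip\noindent\emph{Step 5: the energy.}
Expectations are now taken under $\PP^k$. By It\^o's formula and \eqref{eq:U}, the drift of $U(e)/(1-t)$ is
\[
\frac{U}{(1-t)^2}+\Psi\cdot(b-7\Psi)+\frac{\gamma\,\Delta U}{2(1-t)}\le\Big(\frac12+\frac12-7+\frac92\Big)|\Psi|^2+\frac{\beta^2}2+\frac{d\,\gamma}{2(1-t)} .
\]
Also $U(e(0))\le1$. For every stopping time $T\le T_k$, it follows that
\begin{equation}\label{eq:lyap}
\E\frac{U(e(T))}{1-T}+\E\int_0^T|\Psi|^2dt\le1+\frac{\beta^2}2+\frac d2\,\E\int_0^T\frac{\gamma}{1-t}\,dt .
\end{equation}
Using only $\gamma\le3$ and \eqref{eq:wcost}, we get the preliminary bound
\begin{equation}\label{eq:crude}
\E\int_0^{T_k\wedge t_{n+1}}|b+v|^2dt\le cM(n+1).
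\end{equation}

Next we show that the record is rarely exhausted. Fix $n$, and let $\lambda^z$ be the total local time of $\xi$ on $I_n\cap[0,T_k]$. Let $\Delta_n$ be the oscillation of $\xi$ on this interval plus the integral of $|b+v|$ over it. By \eqref{eq:crude} and Doob's inequality,
\[
\E\Delta_n\le c\,\big(|I_n|M(n+1)\big)^{1/2}.
\]
For $s$ in the interval, Tanaka's formula bounds $\lambda^z-\lambda_s^z$ by $\Delta_n$ plus a martingale increment from $s$ to the end of the interval. The integral of that increment against $d\lambda_s^z$ has mean zero. Therefore
\[
\E(\lambda^z)^2=2\,\E\int(\lambda^z-\lambda_s^z)\,d\lambda_s^z\le2\,\E[\Delta_n\lambda^z],\qquad\text{so}\qquad\E\int(\lambda^z)^2dz\le2|I_n|\,\E\Delta_n .
\]
By \eqref{eq:occ}, the time spent with $h=0$ in $I_n\cap[0,T_k]$ is
\[
\int(\lambda^z-\ell_n/K_n)^+dz\le\frac{K_n}{\ell_n}\int(\lambda^z)^2dz .
\]
Since $1-t\ge|I_n|=2^{-n-1}$ on $I_n$, we conclude that
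\[
\E\int_0^{T_k}\frac{1-h}{1-t}\,dt\le c\sum_{n\ge0}(n+1)^{9/2}\,2^{-n/2}M^{1/2}\le cM .
\]
Moreover $\int_0^1dt/(K(t)(1-t))=\log2\sum_nK_n^{-1}<\infty$. The right side of \eqref{eq:lyap} is thus at most $cM$, uniformly in $k$. In particular $\E\int_0^{T_k}|v|^2dt\le cM$.

\medskip\noindent\emph{Step 6: passing to the limit.}
We have shown that $\sup_k\KL{\PP^k}{\widetilde\PP_b}\le cM$. The martingale $(D_k)$ is therefore uniformly integrable. Its limit defines a probability $\PP_b$ that agrees with $\PP^k$ up to $T_k$.

By \eqref{eq:lyap}, $\PP_b(U(e(T_k))\ge k)\le cM/k$. The solution of \eqref{eq:doob} stays in a compact subset of $\mathcal O$ almost surely. Hence $T_k\uparrow1$, $\PP_b$-almost surely. Thus $\PP_b$ solves the closed loop, $|\xi|\le3$, and $Y$ has the law of the solution of \eqref{eq:doob}. Fatou's lemma gives
\[
\E_b\int_0^1|v|^2dt\le cM,\qquad\E_bU(e(t))\le cM(1-t).
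\]
Both $Z$ and $Y$ are continuous on $[0,1]$, so $X(3)=Z(1)=Y(1)$. This variable has density $\rho$. Adding the costs of the steps completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Given $X(0)=x_0$, let $\rho_{x_0}$ be the conditional density of $x_f$ under $\pi$. Let $H_{x_0}$ be its entropy relative to $\mathcal N(x_0,3I)$, and suppose first that $\KL{\pi}{\QQ_{0,f}}=\int H_{x_0}d\mu_0<\infty$.

Using the seed, draw $j\in\mathbb Z^d$ with probability $p_j=\int_{j+[0,1)^d}\rho_{x_0}$. Let $\rho_j$ be the normalized restriction of $\rho_{x_0}$ to that cube. Apply Proposition~\ref{prop:cube} with the origin moved to $j$. The construction is measurable in $x_0$, and the end points have law $\pi$ for every $b$.

By \eqref{eq:DV}, $\sum_jp_j|j-x_0|^2\le c(1+H_{x_0})$. Comparing $(p_j)$ with the weights $e^{-|j-x_0|^2}$ gives $-\sum_jp_j\log p_j\le c(1+H_{x_0})$. The density of $\mathcal N(x_0,3I)$ is at most $1$, so
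\[
\sum_jp_j\int\rho_j\log\rho_j=\int\rho_{x_0}\log\rho_{x_0}-\sum_jp_j\log p_j\le c(1+H_{x_0}).
\]
For $x_f$ in the chosen cube, the set $\Sigma$ lies within distance $6\le4\sqrt3$ of the segment from $x_0^1$ to $x_f^1$. Averaging the bound of Proposition~\ref{prop:cube} and undoing the scaling gives \eqref{eq:cost}.

If the entropy is infinite, divide each cube further into the sets $\{n\le\rho_{x_0}<n+1\}$. Each piece has a bounded density, so Proposition~\ref{prop:cube} applies to it, and the energy is almost surely finite.
\end{proof}

\section{General Case}\label{sec:general}

Now let $r\ge2$, and write $\bar x=(x^1,x^2)$. Fix any nominal drift $f\in\mathcal B_r$. Consider the ensemble
\begin{equation}\label{eq:trap}
b_\theta(x)=f(x)-a\,\frac{\bar x-z}{\delta^2+|\bar x-z|^2},\qquad\theta=(a,\delta,z)\in\Theta:=\R\times(0,\infty)\times\R^2,
\end{equation}
where the added term acts on the first two coordinates. For $a>0$ it is a spring with centre $z$ whose force saturates at distance $\delta$. Since it is bounded, a law that is admissible for one member is admissible for all of them.

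\begin{theorem}\label{thm:no}
Let $r\ge2$, let $\mu_0$ and $\mu_f$ be arbitrary, and let $u$ be any control law admissible for the ensemble \eqref{eq:trap}. The set of $\theta\in\Theta$ for which $X(t_f)\sim\mu_f$ under $\PP_{b_\theta}$ is closed and has Lebesgue measure zero.
\end{theorem}

No moment of the energy is assumed. The theorem rules out exact steering on every open box of parameters, including boxes on which the trap is arbitrarily weak and wide. Since $\PP_b\ll\QQ$, a reachable target must have a density. Theorems~\ref{thm:one} and~\ref{thm:no} therefore prove the characterization stated in the introduction.

\begin{proof}
Take $\epsilon=t_f=1$; the scaling only reparametrizes \eqref{eq:trap}. Put $\PP=\PP_f$.

\medskip\noindent\emph{Step 1: analytic continuation.}
Near each point of $\Theta$, the added term in \eqref{eq:trap} extends to complex $\theta$ as a holomorphic function, bounded uniformly in $x$. The exponential in \eqref{eq:girs} then extends holomorphically too, with all moments locally bounded. Hence $\theta\mapsto\E_{b_\theta}\phi(X(1))$ is real analytic for every bounded Borel $\phi$.

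The set in the theorem is therefore closed. If it has positive measure, it is all of the connected set $\Theta$. We assume this and derive a contradiction.

\medskip\noindent\emph{Step 2: placing the trap at the end point.}
Fix $a>0$ and $\delta$, and let $V(x)=-\frac a2\log(\delta^2+|x|^2)$ on $\R^2$. Let $v$ be the first two coordinates of $f(X)+u$. By \eqref{eq:girs} and It\^o's formula, the density $\mathcal L_z=d\PP_{b_\theta}/d\PP$ satisfies
\[
\log\mathcal L_z=V(\bar X(1)-z)-V(\bar X(0)-z)-\int_0^1\Big(\frac12\Delta V+\frac12|\nabla V|^2+v\cdot\nabla V\Big)(\bar X(s)-z)\,ds .
\]
We use this version, which is continuous in $z$ on every path. Let $(\kappa_n)$ be an approximate identity on $\R^2$. Exactness for all $z$ gives
\[
\E_\PP\int\mathcal L_z\,\kappa_n(\bar X(1)-z)\,dz=\iint\kappa_n(\bar x-z)\,\mu_f(dx)\,dz=1 .
\]
By Fatou's lemma,
\begin{equation}\label{eq:key}
\E_\PP\big[\mathcal L_{\bar X(1)}\big]\le1 .
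\end{equation}

\medskip\noindent\emph{Step 3: a narrow trap violates \eqref{eq:key}.}
Let $\delta\to0$ with $a=1/(3\log(1/\delta))$. Put
\[
\Xi(s)=\bar X(s)-\bar X(1),\qquad\Gamma_\delta(t)=\int_t^1|\nabla V(\Xi(s))|^2ds .
\]
Under $\QQ$, the process $\Xi(1-\cdot)$ is a planar Brownian motion from $0$. The variable $|\Xi(1-s)|^2$ has density at most $1/(2s)$, and $|\nabla V(x)|^2\le a^2/(\delta^2+|x|^2)$. Hence, for small $\delta$,
\begin{align*}
\E_\QQ\Gamma_\delta(0)&\le a^2\int_0^1\min\Big(\delta^{-2},\,1+\frac{\log(1+\delta^{-2})}{2s}\Big)ds\\
&\le a^2\big(2+\log(1/\delta)\log(1+\delta^{-2})\big)\le\frac13 .
\end{align*}
Since $\PP\ll\QQ$, the variables $\Gamma_\delta(0)$ are bounded in $\PP$-probability.

Planar Brownian motion does not return to its starting point. So, for each $t<1$, almost surely
\[
\sup_{s\le t}|\nabla V(\Xi(s))|\le a\big/\min_{s\le t}|\Xi(s)|\longrightarrow0 .
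\]
Also
\[
\int_t^1|v\cdot\nabla V(\Xi)|\,ds\le\Gamma_\delta(0)^{1/2}\Big(\int_t^1|v|^2ds\Big)^{1/2},
\]
and the last integral tends to $0$ as $t\uparrow1$. It follows that $\int_0^1v\cdot\nabla V(\Xi)\,ds\to0$ in $\PP$-probability. Finally, $\Delta V\le0$, and $V(0)-V(\Xi(0))\to1/3$ almost surely. For each fixed $t<1$ we have thus shown that
\[
\log\mathcal L_{\bar X(1)}\ge\tfrac13-\tfrac12\Gamma_\delta(t)+o(1),
\]
where $o(1)\to0$ in $\PP$-probability.

Let $D=d\PP/d\QQ$, and let $D_t$ be its conditional expectation given the seed and the path up to $t$. Under $\QQ$, the variable $\Gamma_\delta(t)$ is independent of $D_t$. Jensen's inequality gives
\[
\E_\PP e^{-\Gamma_\delta(t)/2}\ge\E_\QQ e^{-\Gamma_\delta(t)/2}-\E_\QQ|D-D_t|\ge e^{-1/6}-\E_\QQ|D-D_t| .
\]
Now \eqref{eq:key} yields $1\ge e^{1/3}\big(e^{-1/6}-\E_\QQ|D-D_t|\big)$. Letting $t\uparrow1$ gives $1\ge e^{1/6}$, a contradiction.
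\end{proof}

We turn to the second question of the introduction. Fix $\beta>0$. Let $\mathcal J_r(\eta)$ be the infimum of $\sup_bJ_b(u)$ over admissible laws for which the law of $X(t_f)$ is within total variation distance $\eta$ of $\mu_f$ for every $b$. Here $b$ ranges over $\{b\in\mathcal B_r:\|b\|_\infty\le\beta\}$. If $\mathsf S<\infty$, then $\mathcal J_1$ is bounded by Theorem~\ref{thm:one}.

\begin{theorem}\label{thm:price}
For arbitrary $\mu_0$ and $\mu_f$, as $\eta\to0$,
\[
\mathcal J_2(\eta)\ge\frac\epsilon4\log\log\frac1\eta-O(1),\qquad\mathcal J_r(\eta)\ge\frac\epsilon{32}\log\frac1\eta-O(1)\quad(r\ge3).
\]
If $\mu_0$ and $\mu_f$ have finite second moments and $\mu_f$ has a density in $W^{1,1}(\R^d)$, then for every $r$,
\[
\mathcal J_r(\eta)\le4d\epsilon\log\frac1\eta+O(1).
\]
\end{theorem}

\begin{proof}
Take $\epsilon=t_f=1$. In this proof constants may depend on $\mu_0$, $\mu_f$ and $\beta$.

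\medskip\noindent\emph{Lower bounds.}
Let $k=\min(r,3)$, and now let $\bar x$ denote the first $k$ coordinates. Put $\delta=\eta^{1/8}$ and
\[
\psi(s)=\begin{cases}1+\log(1+1/s),&k=2,\\1+s^{-1/2},&k=3,\end{cases}\qquad V(x)=\log\psi(\delta^2+|x|^2),\quad x\in\R^k .
\]
Direct differentiation gives $|\nabla V|\le1/\delta$ and $\Delta V+|\nabla V|^2=e^{-V}\Delta e^V\le4$. Under $\PP_0$, let $S_z=\int_0^1\nabla V(\bar X-z)\cdot d\bar W$. We apply It\^o's formula and complete the square, as in the usual proof of Hardy's inequality. This gives the pathwise bound
\begin{equation}\label{eq:hardy}
S_z\ge V(\bar X(1)-z)-V(\bar X(0)-z)-2-\frac12\int_0^1|u|^2dt .
\end{equation}

For small $\eta$, the drift $b=\sqrt\eta\,\delta\,\nabla V(\bar x-z)$ belongs to the class, since $\|b\|_\infty\le\sqrt\eta$. Its density $\mathcal L$ in \eqref{eq:girs} satisfies, by It\^o's isometry,
\[
\E_0(\mathcal L-1-\sqrt\eta\,\delta S_z)^2\le\eta(e^\eta-1)\le4\eta^2 .
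\]
The final laws under $\PP_b$ and $\PP_0$ differ by at most $2\eta$ on every set. Therefore
\[
\big|\E_0\big[S_z\,\one\{|\bar X(1)-z|\le\delta\}\big]\big|\le4\sqrt\eta/\delta=4\delta^3 .
\]

Choose $R$ with $\mu_f(|\bar x|\le R)\ge3/4$, so that $\PP_0(|\bar X(1)|\le R)\ge1/2$ for small $\eta$. Divide the last display by the volume of a ball of radius $\delta$ in $\R^k$, and integrate over $|z|\le R+1$. The result is bounded by a constant.

On the other hand, if $|\bar X(1)-z|\le\delta$, then
\[
V(\bar X(1)-z)\ge\log\psi(2\delta^2),\qquad V(\bar X(0)-z)\le\log\psi\big(\tfrac12|\bar X(1)-\bar X(0)|^2\big).
\]
Both right sides are nonnegative. Hence \eqref{eq:hardy} gives
\[
c\ge\tfrac12\log\psi(2\delta^2)-\E_0\log\psi\big(\tfrac12|\bar X(1)-\bar X(0)|^2\big)-J_0(u).
\]
The variable $\psi(\frac12|\bar X(1)-\bar X(0)|^2)$ is $\QQ$-integrable. By \eqref{eq:DV}, the expectation above is at most $J_0(u)+c$. Thus $J_0(u)\ge\frac14\log\psi(2\eta^{1/4})-c$, which proves both lower bounds.

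\medskip\noindent\emph{Upper bound.}
Let $\delta>0$ be small and draw $y\sim\mu_f$ from the seed. Enforce $|X(1-\delta^2)-y|\le\delta^2$, and then switch the control off. Proposition~\ref{prop:cond} and the moment assumptions give $J_b(u)\le4d\log(1/\delta)+c$.

By Pinsker's inequality, the conditional law of $X(1)$ given $y$ is within $c\delta$ of $\mathcal N(y,\delta^2I)$ in total variation. The $W^{1,1}$ assumption puts $\mu_f*\mathcal N(0,\delta^2I)$ within $c\delta$ of $\mu_f$. Take $\delta$ to be a small multiple of $\eta$.
\end{proof}

\section{Averaged Systems and Examples}\label{sec:ex}

We return to \eqref{eq:AC} and let the members interact through an unknown function of their average $x(t)=\int_0^1X(t,\theta)d\theta$:
\begin{equation}\label{eq:avg}
dX(t,\theta)=A(\theta)X(t,\theta)dt+B(\theta)\big[(b(Cx(t))+u(t))dt+\sqrt\epsilon\,dW(t)\big].
\end{equation}
All members start from a common point with law $\mu_0$. The maps $A$ and $B$ are known, bounded and measurable, and the controller observes only $x$.

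\begin{proposition}
Suppose that $\bar B=\int_0^1B(\theta)d\theta$ is square and invertible, and that $C\ne0$. A control law with almost surely finite energy that gives $x(t_f)\sim\mu_f$ for every locally bounded Borel $b$ exists if and only if $C$ has rank one and $\mu_f$ has a density.
\end{proposition}

\begin{proof}
Let $m(t)=\int_0^1A(\theta)X(t,\theta)d\theta$. Averaging \eqref{eq:avg} and eliminating the bracket gives
\[
dX(t,\theta)=\big(A(\theta)X(t,\theta)-B(\theta)\bar B^{-1}m(t)\big)dt+B(\theta)\bar B^{-1}dx(t).
\]
This is a linear equation with a bounded generator on $L^\infty([0,1];\R^d)$, forced by $x$. Hence $m$ is a known causal functional of $x$, and it is bounded on every continuous path.

The process $y=\bar B^{-1}x$ solves \eqref{eq:sys} with the matrix $C\bar B$ and the control $u+\bar B^{-1}m$. This change of control is a bijection that preserves almost sure finiteness of the energy. Theorems~\ref{thm:one} and~\ref{thm:no} now apply.
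\end{proof}

\begin{example}
The first example of \cite{AC} is $dX=(-\theta X+u)dt+\sqrt\epsilon\,dW$ on $[0,1]$, with bounded marginal densities supported in $[0,1]$. Theorem~\ref{thm:one} gives a law under which each member has exactly the target density, with energy bounded uniformly in $\theta\in[0,1]$.

The same law works, without modification, for a double well $\theta(x-x^3)$, a discontinuous force $-\theta\operatorname{sgn}x$, or the explosive drift $x^3$. For each of them the energy is at most a constant times $1+\sup_{|x|\le1+4\sqrt\epsilon}|b(x)|^2$, where the constant depends on $\epsilon$ and the marginals.
\end{example}

\begin{example}
The second example of \cite{AC} is a planar rotation $f(x)=\omega(-x^2,x^1)$. Suppose that $\omega$ is known exactly. If we add an unknown vector field that depends on $x^1$ alone, the controller can cancel $f$ and reach every absolutely continuous target exactly, by Theorem~\ref{thm:one}. If we add instead the trap \eqref{eq:trap}, with parameters in an arbitrarily small open box, then no target can be reached exactly for all members, by Theorem~\ref{thm:no}.
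\end{example}

\section{Conclusion and future work}\label{sec:concl}

For fully actuated diffusions with known additive noise, exact steering under an arbitrary unknown time-invariant drift is possible precisely when that drift depends on one known linear coordinate. On the line, the path has a local time, so the drift near the end point can be measured in advance. In the plane, the end point has almost surely never been visited, and a trap placed there cannot be compensated.

Several questions remain. In rank two we have not closed the gap between $\log\log(1/\eta)$ and $\log(1/\eta)$. In rank one, our law is optimal only up to the constants and additive terms in \eqref{eq:cost}. It also uses continuous observation and unbounded memory, so its discretization needs a separate study. Finally, our results do not cover underactuated systems, such as averaged systems with singular $\bar B$, or controllers that measure the noise directly.

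\end{document}
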